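# Arbitrarily large lattices can be synchronizable without a hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of maximizing synchronizability, measured by the Laplacian eigenratio, over the nonnegative weightings of a given topology in which all oscillators have equal influence. We first show that on nearest-neighbor hypercubic lattices of dimension at least two and even side $b$, the least such eigenratio tends to 2 as $b\to\infty$. The corresponding value is 1 for hierarchical networks and at least $(b^2-1)/6$ for undirected ones. We then show that an eigenratio bounded independently of size is compatible with equal influence on every topology made of connected cells of bounded size arranged in a ladder or a grid. The ideal value 1 is compatible with equal influence if the topology contains the square of a Hamiltonian path, and it forces a hierarchy if the topology has no triangles. The results concern the spectral criterion for linear stability, and not transients or basins of attraction.

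---

Arrays of locally coupled chaotic oscillators typically lose the ability to synchronize as they grow [1]. The master stability analysis of Pecora and Carroll [2] explains why. The nonzero eigenvalues of the coupling matrix must fit into a stability region that is often bounded, whereas in an undirected lattice the ratio of the extreme eigenvalues diverges with size. The classical remedy is to add long-range links [3].

Nishikawa and Motter [4,5] found a remedy that needs no new links. On any connected topology, all nonzero eigenvalues can be made equal by choosing a master oscillator, excluding directed loops, and normalizing the inputs. They suggested that this may help explain the hierarchies seen in real networks. Later work has shown that optimal networks can be structurally complex when the topology is free [6], but that on a path they always have one or two leaders [7]. This leaves the converse question open: *on a given topology, how much synchronizability remains when no oscillator is allowed more influence than any other?*

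The answer determines whether selection for synchronizability can account for hierarchy at all. It also matters for design. A network that follows a master inherits the noise of that one oscillator, while a network with uniformly distributed influence averages the noise of all of them [8]. Equal influence is also required when the network is used to compute an average [9].

Here we show that on large hypercubic lattices of even side and dimension at least two, a hierarchy is worth asymptotically a factor of two. Explicit nearest-neighbor networks with nonnegative weights and equal influence have eigenratio tending to 2. Any eigenratio bounded away from 2 from below puts a fixed share of the influence on a vanishing fraction of the nodes. More generally, we prove that equal influence is compatible with a size-independent eigenratio whenever the nodes can be grouped into a ladder of connected cells of bounded size, however irregular the cells are. The constructions use a circulation along two opposed lanes, with weak cross links that cancel its slow modes exactly.

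Consider $n$ identical oscillators on a connected undirected graph $G$, the interaction topology, governed by
$$\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)-\sigma\sum_j L_{ij}\mathbf H(\mathbf x_j).$$
A *network on $G$* is a choice of weights $W_{ij}\ge0$, vanishing unless $i$ and $j$ are adjacent, where $W_{ij}$ is the strength of the input that $i$ receives from $j$. We have $L_{ij}=-W_{ij}$ for $i\ne j$ and $L_{ii}=d_i=\sum_jW_{ij}$. We write $i\to j$ for the link of weight $W_{ij}$. Arrows thus follow the random walk generated by $-L$ and run against the flow of information.

Order the eigenvalues of $L$ by real part, with $\lambda_1=0$. We consider only networks with $\operatorname{Re}\lambda_2>0$ and define the eigenratios
$$R_0=\frac{\operatorname{Re}\lambda_n}{\operatorname{Re}\lambda_2}\ \le\ R=\frac{\max_i|\lambda_i|}{\operatorname{Re}\lambda_2}.$$
We prove lower bounds for $R_0$ and upper bounds for $R$.

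The synchronous state is linearly stable when $\sigma\lambda_2,\dots,\sigma\lambda_n$ lie in the stability region, whether or not $L$ is diagonalizable [2,4]. Suppose this region is convex and meets the real axis in $(\alpha_1,\alpha_2)$, with $0<\alpha_1<\alpha_2<\infty$. If the interval of stable $\sigma$ is nonempty, then
$$\frac{\sigma_{\max}}{\sigma_{\min}}\le\frac{\alpha_2}{\alpha_1R_0},\tag{1}$$
with equality for real spectra [5]. A network is *optimal* if $R=1$.

The *influence* of node $i$ is $\pi_i$, where $\pi$ is the unique probability vector with $\pi^TL=0$. A master oscillator has influence 1. The influence is uniform exactly when each node has equal input and output strength, and we then call the network *balanced*.

We begin with two limits on what can be done without a hierarchy. The first shows that, in the absence of triangles, the sufficient conditions of Ref. [4] are essentially necessary. For a path it was proved by Dieci, Elia, and Pugliese [7], also by a trace argument.

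**Theorem 1.** *Let $G$ have no triangles. A network on $G$ has $\lambda_2=\dots=\lambda_n=1$ if and only if there is a set $C$ of nodes with the following properties.*

*(i) $C$ receives no input from outside. It is either one node, or two mutually coupled nodes whose two weights sum to 1.*

*(ii) Every directed loop lies in $C$.*

*(iii) Every node outside $C$ has input strength 1.*

*Proof.* The conditions are sufficient because they make $L$ block triangular with the required spectrum.

Conversely, let $P=I-L$, so that $\operatorname{tr}P^k=1$ for all $k\ge1$. Define the symmetric matrix $\tilde P$ by $\tilde P_{ii}=P_{ii}$ and $\tilde P_{ij}=\sqrt{P_{ij}P_{ji}}$. Without triangles, a closed walk of length at most three visits at most two nodes. Hence $\operatorname{tr}\tilde P^2=\operatorname{tr}\tilde P^3=1$.

The real eigenvalues $\mu$ of $\tilde P$ therefore satisfy $|\mu|\le1$ and $\sum\mu^2(1-\mu)=0$. It follows that $\tilde P=vv^T$ for a unit vector $v$. The support $C$ of $v$ is a clique of mutually coupled nodes, so $|C|\le2$. The identity $P_{ii}=v_i^2$ gives (iii) and shows that $P$ is a stochastic matrix.

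The principal block $P_C$ has the same eigenvalues as $\tilde P_C$. Thus $\operatorname{tr}P_C^k=1=\operatorname{tr}P^k$ for all $k$, which gives (ii). Finally, $P_C$ is irreducible and substochastic with spectral radius 1, so it is stochastic. Together with $\operatorname{tr}P_C=1$, this gives (i). ∎

On bipartite topologies the concentration of influence persists well away from the optimum.

**Theorem 2.** *Let $G$ be bipartite, with $n\ge3$.*

*(a) Every balanced network on $G$ has $R_0\ge2$.*

*(b) In every network on $G$ with $R_0\le2-\varepsilon$, where $0<\varepsilon\le1$, some set of at most $2n^{1-\varepsilon/4}$ nodes has total influence at least $\varepsilon/4$.*

*Proof.* The support of $\pi$ is strongly connected and receives no input from outside. Changing signs on one color class turns its block of $L$ into the nonnegative matrix $\operatorname{diag}(d_i)+W$. The Perron root $\rho$ of this matrix is therefore an eigenvalue of $L$.

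Let $x$ be the positive Perron vector. Using $y\ge1+\ln y$, as in the variational bound of Ref. [10], we obtain
$$\rho=\sum_i\pi_id_i+\sum_{i,j}\pi_iW_{ij}\frac{x_j}{x_i}\ \ge\ 2\sum_i\pi_id_i.\tag{2}$$
The logarithmic terms cancel because $\pi^TL=0$.

For a balanced network, Eq. (2) gives $n\rho\ge2\operatorname{tr}L\ge2\rho+2(n-2)\operatorname{Re}\lambda_2$. This proves (a).

For (b), normalize $\operatorname{Re}\lambda_2=1$ and let $X=\{i:d_i<1-\varepsilon/4\}$. By Eq. (2), $[1-\pi(X)](1-\varepsilon/4)\le1-\varepsilon/2$, so $\pi(X)\ge\varepsilon/4$. Since $(e^{-tL})_{ii}\ge e^{-td_i}$, we also have
$$|X|\,e^{-t(1-\varepsilon/4)}\le\operatorname{tr}e^{-tL}\le1+ne^{-t}.$$
Taking $t=\ln n$ completes the proof. ∎

Turning to constructions, we build balanced networks from open pieces. A *module* on $M$ nodes is a triple $(K,\xi,\eta)$, where $K$ has nonpositive off-diagonal entries and
$$K\mathbf 1=\xi,\qquad K^T\mathbf 1=\eta$$
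are probability vectors. The off-diagonal entries of $-K$ are the link weights. One can picture a unit flow that enters with distribution $\eta$ and leaves with distribution $\xi$. When these are coordinate vectors, we speak of the *entry* node and the *exit* node. In all modules below, every node has a directed path to the support of $\xi$, so $K$ is invertible.

Define
$$\Delta(z)=\det(K-z),\quad f(z)=\eta^T(K-z)^{-1}\xi,\quad Y=1/f,\quad Z=\Delta f.$$
The function $Z$ is a polynomial. From $K^{-1}\xi=\mathbf 1$ and $\eta^TK^{-1}=\mathbf 1^T$ we get
$$Y(z)=1-Mz+O(z^2)\quad\text{as }z\to0.\tag{3}$$

We use three operations.

- *Transposition*, $(K,\xi,\eta)\mapsto(K^T,\eta,\xi)$, preserves $\Delta$ and $f$.
- *Feedback*, $K\mapsto K-t\xi\eta^T$, replaces $\Delta$ by $\Delta(1-tf)$ and $f$ by $f/(1-tf)$.
- *Closing* the module is feedback with $t=1$. It produces a balanced network with

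$$\det(L-z)=Z(z)\,[Y(z)-1].\tag{4}$$

The strategy is to keep $Y$ simple as the module grows. The remaining eigenvalues are then zeros of $Z$, which accumulate in an explicit way.

**Theorem 3.** *Suppose that $G$ contains an $a\times b$ grid as a spanning subgraph, with $a$ even and $b\ge4$. Then $G$ carries a balanced network with all input strengths equal to 1 and with real eigenvalues satisfying*
$$1-b^{-1/2}\le\lambda_2\le\dots\le\lambda_n=2.$$
*If $a=2$, its spectrum is $0,1,\dots,1,2$.*

*Proof.* Put $u=(1-z)^2$. We construct modules on $2m$ nodes, with adjacent entry $x$ and exit $y$, such that
$$Y=1+m(u-1).\tag{5}$$
A single link $x\to y$ of weight 1 gives the case $m=1$, with $Z=1$.

A module can be extended by a *rung* ($k=1$) or by a *corner* ($k=2$). Let $t=1/(m+k)$. In both cases add two nodes $x',y'$, and replace the unit entry and exit flows by the links
$$y\to x\ \ (kt),\qquad x'\to x\ \ (1-kt),\qquad y\to y'\ \ (1-kt),\qquad x'\to y'\ \ (t).$$
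The weights, shown in parentheses, are added to any already present. For a rung, the new entry is $x'$ and the new exit is $y'$. For a corner, add two more nodes $p,q$ and the links
$$y'\to p\ \ (1),\qquad p\to y'\ \ (t),\qquad p\to q\ \ (1-t),\qquad x'\to q\ \ (t).$$
The new entry is then $x'$ and the new exit is $q$. In both cases every node has inflow and outflow 1.

Eliminating the old nodes leaves an effective weight from $x'$ to $y'$. Since $1-kt=mt$, it equals
$$h=t+\frac{(1-kt)^2}{Y-kt}=t\,\frac{u-(k-1)t}{u-1+t}.$$
The new transfer function is $h/u$ for a rung and $[t+h(1-t)/(u-t)]/u$ for a corner. Both expressions equal $t/(u-1+t)$, which is Eq. (5) with $m+k$ in place of $m$.

The new matrix is block triangular. Its determinant is $\Delta(1-ktf)=mZ\,(u-1+t)$, multiplied by $u$ for a rung and by $u(u-t)$ for a corner. Up to a constant, $Z$ is therefore multiplied by $u$ or by $u(u-t)$. By Eq. (4), the closed network has the simple eigenvalues 0 and 2 and a pair $1\pm\sqrt t$ for each corner. All its other eigenvalues equal 1.

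It remains to cover the grid, which has $a$ rows of length $b$. A corner occupies a unit square $x'y'pq$. It is attached along the side $x'y'$ and continued along the adjacent side $x'q$. By transposing the module beforehand if necessary, we can turn in either direction.

Cover the first $b-2$ columns of rows 1 and 2 by rungs. Place one corner in the last two columns of these rows, and a second in the last two columns of rows 3 and 4. Return along rows 3 and 4 with rungs, and turn in the same way at the other side. Continue until the last pair of rows, which is finished with rungs. Every corner has $m+k\ge b$, so $t\le1/b$. If $a=2$, only rungs are used. ∎

A box of side $b$ in $\mathbb Z^d$ contains a spanning $b^{d-1}\times b$ grid, because its cross section has a Hamiltonian path. Theorems 2 and 3 thus show that, *for $d\ge2$ and even $b\ge4$,*
$$2\le\inf_{\text{balanced}}R_0\le\inf_{\text{balanced}}R\le\frac{2}{1-b^{-1/2}}.\tag{6}$$

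For comparison, apply the Rayleigh quotient of any undirected network on this box to the centered first coordinate. This gives
$$\lambda_2\le\frac{6\operatorname{tr}L}{n(b^2-1)}\le\frac{6\lambda_n}{b^2-1}.$$

For the oscillators in Eq. (1), the consequence is a sharp threshold. If $\alpha_2>2\alpha_1$, every sufficiently large box of even side has a balanced network satisfying the stability criterion, and the best range $\sigma_{\max}/\sigma_{\min}$ tends to half of the hierarchical optimum. If $\alpha_2\le2\alpha_1$, no such box has one.

With enough triangles, even the factor of two disappears.

**Theorem 4.** *Suppose that the nodes of $G$ can be numbered so that $i$ and $j$ are adjacent whenever $1\le|i-j|\le2$. Then $G$ carries a balanced optimal network. It can be chosen so that $P=I-L$ is doubly stochastic and $P^{\,n-1}=\mathbf 1\mathbf 1^T/n$.*

*Proof.* We construct modules on $\{1,\dots,m\}$ with
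$$Y=1-mz,\qquad Z\propto(1-z)^{m-1},$$
with exit $m$, and with $\eta$ supported on $\{m-1,m\}$. For $m=1$ take $K=(1)$. Given the module for $m$, put $t=1/(m+1)$ and
$$K'=\begin{pmatrix}K-t\xi\eta^T&0\\-(1-t)\eta^T&1\end{pmatrix},\qquad \xi'=\binom{(1-t)\xi}{t},\qquad \eta'=\binom01.$$
This is a module. Since $1-t=mt$, its transfer function is
$$\frac1{1-z}\left[t+\frac{(1-t)^2}{1-t-mz}\right]=\frac{t}{t-z}=\frac1{1-(m+1)z}.$$
Its determinant is $(1-z)Z(Y-t)\propto(1-z)^m(t-z)$. All new links lie within $\{m-1,m,m+1\}$, and transposing restores the required supports.

Now close the module at $m=n$. By Eq. (4), the spectrum is $0,1,\dots,1$. No diagonal entry of $L$ exceeds 1, so $P$ is doubly stochastic. It is nilpotent on the $(n-1)$-dimensional invariant subspace $\mathbf 1^\perp$. ∎

Theorem 4 applies to a ring with first- and second-neighbor links, with or without shortcuts. It also applies to every connected topology once links are allowed between nodes at distance at most six. Indeed, the nodes of a connected graph can be listed so that consecutive ones are at distance at most three [11].

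Both constructions rely on a regular repeating pattern. We now show that the underlying cancellation survives arbitrary local irregularity. Call $G$ an *$s$-ladder* if its nodes can be partitioned into nonempty connected sets $A_1,\dots,A_N,B_1,\dots,B_N$, each with at most $s$ nodes, such that $G$ has an edge between $A_j$ and $A_{j+1}$, between $B_j$ and $B_{j+1}$, and between $A_j$ and $B_j$, for every $j$ for which these are defined. Further edges are unrestricted.

**Theorem 5.** *There is an absolute constant $C$ such that, for every integer $s\ge2$, every $s$-ladder carries a balanced network with $R\le s^C$, regardless of its number of nodes.*

*Proof.* Put
$$r=\frac1{100s},\qquad \ell=10^4s,\qquad \theta=s^{-c_0},$$
where $c_0$ is a large absolute integer. Functions of $z$ are considered on the disk $|z|\le r$. Constants implied by $O(\cdot)$ are at most $s^c$, with $c$ absolute and independent of $c_0$. Thus $O(\theta)$ is smaller than any fixed power of $1/s$ once $c_0$ is large.

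*Grouping the nodes.* If $N\le\theta^{-1}+\ell$, then $n$ is bounded by a power of $s$. Unit undirected weights on a spanning tree then suffice, since they give $R\le n^3$.

Otherwise choose $j_0\in[\theta^{-1},\theta^{-1}+\ell]$ such that $\ell+1$ divides $N-j_0$. The *core* is the union of all $A_j$ and $B_j$ with $j\le j_0$. It has between $\theta^{-1}$ and $\theta^{-2}$ nodes.

Divide the remaining indices into blocks $j,\dots,j+\ell$. Each block yields two successive pairs $(A,B)$ of adjacent connected clusters:
$$(A_j\cup\dots\cup A_{j+\ell-1},\ B_j),\qquad(A_{j+\ell},\ B_{j+1}\cup\dots\cup B_{j+\ell}).$$
In each pair, one cluster has $m$ nodes and the other has $m'$ nodes, where
$$mr\ge100,\qquad m\le\ell s,\qquad m'r\le1/100.\tag{7}$$

*Single clusters.* Consider one of these clusters, or the core, with $\nu\le\theta^{-2}$ nodes. Choose any entry node "in" and exit node "out". Make the cluster a module by putting weight 1 on a directed path from entry to exit, and adding weight $\kappa=\theta^{-10}$ in both directions on every edge of a spanning tree.

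The tree contributes at least $\kappa/\nu^2\ge\theta^{-6}$ on $\mathbf 1^\perp$, and the rest of $K-z$ has norm at most 3. Hence the compression of $K-z$ to $\mathbf 1^\perp$ has a holomorphic inverse $Q$ of norm at most $2\theta^6$. Extend $Q$ by $Q\mathbf 1=0$. The Schur complement formula gives
$$g:=(K-z)^{-1}=Q+\frac{(\mathbf 1-Qe_{\rm out})(\mathbf 1^T-e_{\rm in}^TQ)}{D},\qquad D=1-\nu z-e_{\rm in}^TQe_{\rm out}.$$
It also shows that $\Delta=UD$, where $U$ is holomorphic and has no zeros in the disk.

Since $g-Q$ has rank one, the following functions are holomorphic and satisfy
$$D=1-\nu z+O(\theta^3),\quad Dg_{ij}=1+O(\theta^3),\quad D(g_{ij}g_{kl}-g_{il}g_{kj})=O(\theta^3).\tag{8}$$

*The induction.* Starting from the core, we attach the pairs one at a time. We maintain the property that, for the current module on $M$ nodes,
$$Y(z)=1-Mz\,[1+\varphi(z)],\qquad\varphi\text{ holomorphic},\quad|\varphi|\le1/10.\tag{9}$$
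By Eq. (3), this implies $\varphi(0)=0$. Schwarz's lemma then gives $|\varphi(z)|\le|z|/(10r)$. By Eq. (8), the core satisfies Eq. (9), and its polynomial $Z$ has no zeros in the disk.

To attach $(A,B)$, send the unit exit flow of $A$ to the entry of the current module, and the exit flow of that module to the entry of $B$. Successive clusters in each lane are adjacent, so the entries and exits can be chosen in advance to make these links edges of $G$. The new module has the entry of $A$ and the exit of $B$.

Next choose an edge $xy$ with $x\in A$ and $y\in B$. Give it, in both directions, the weight
$$w=\tau m/M,\qquad \tau\in[0.99,1.01],$$
where $\tau$ is to be determined. Note that $w=O(\theta)$. For the last pair we take $x$ as the entry of $A$ and $y$ as the exit of $B$, so that the final module can be closed within $G$.

Before the edge $xy$ is added, the matrix is block triangular, with transfer function $f_Aff_B$. Its resolvent entry from $i\in A$ to $j\in B$ is $g^A_{i,\rm out}\,f\,g^B_{{\rm in},j}$, and the entries from $B$ to $A$ vanish. The edge adds the rank-one matrix $w(e_x-e_y)(e_x-e_y)^T$. The determinant lemma and the Sherman–Morrison formula therefore give
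$$Y_{\rm new}=T/S,\qquad Z_{\rm new}=U_AU_B\,ZS,\tag{10}$$
where
$$T=D_AD_B\left[Y\,(1+wg^A_{xx}+wg^B_{yy})-w\,g^A_{x,\rm out}\,g^B_{{\rm in},y}\right],$$
$$S=D_AD_B\left[f_Af_B+wY g^A_{{\rm in},x}\,g^B_{y,\rm out}+wf_B\,\mu_A+wf_A\,\mu_B\right].$$
Here
$$\mu_A=f_Ag^A_{xx}-g^A_{{\rm in},x}g^A_{x,\rm out},\qquad \mu_B=f_Bg^B_{yy}-g^B_{{\rm in},y}g^B_{y,\rm out}$$
are $2\times2$ minors of $g^A$ and $g^B$. By Eqs. (8) and (9), $S$ and $T$ are holomorphic, and
$$T/M=-z(1+\varphi)(1-mz)(1-m'z)+O(\theta),\tag{11}$$
$$S=1-\tau mz(1+\varphi)+O(\theta).\tag{12}$$
These estimates are uniform in $\tau$ and in $M\ge\theta^{-1}$.

By Rouché's theorem, $T$ has exactly one zero $z_0$ in $|mz-1|<1/2$. This zero is real, depends continuously on $\tau$, and satisfies $mz_0=1+O(\theta)$. Schwarz's lemma and Eq. (7) give $|\varphi(z_0)|<1/500$. Hence
$$S(z_0)=1-\tau[1+\varphi(z_0)]+O(\theta)$$
is positive at $\tau=0.99$ and negative at $\tau=1.01$. *We choose $\tau$ so that $S(z_0)=0$.*

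On $|z|=r$, the term $\tau mz(1+\varphi)$ dominates Eq. (12). So $S$ has exactly one zero in the disk, counted with multiplicity, and this zero is $z_0$. It cancels against the zero of $T$, which makes $Y_{\rm new}$ holomorphic.

On the same circle, Eqs. (11) and (12) give
$$\frac{Y_{\rm new}}{-Mz}=\frac{(1-m'z)\,[1-1/(mz)]}{\tau-1/[mz(1+\varphi)]}+O(\theta).$$
By Eq. (7), the fraction on the right differs from 1 by less than $1/20$. We also have $M_{\rm new}/M=1+O(\theta)$ and $1/(Mr)=O(\theta)$. Therefore
$$\varphi_{\rm new}=\frac{1-Y_{\rm new}}{M_{\rm new}z}-1$$
has modulus at most $1/10$ on the circle. It is holomorphic by Eq. (3), so the maximum principle gives Eq. (9) for the new module. In particular, the errors do not accumulate.

*The spectrum.* Close the final module. By Eqs. (4), (9), and (10), the eigenvalues in the disk are a simple zero and one real number $z_0\ge1/(2\ell s)$ for each pair.

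Every input strength is at most $d_*=\kappa\theta^{-2}+3$. By Gershgorin's theorem, every eigenvalue satisfies $|\lambda-d_*|\le d_*$, and hence
$$|\lambda|\le2d_*,\qquad\operatorname{Re}\lambda\ge|\lambda|^2/(2d_*).$$
The eigenvalues outside the disk thus have real part at least $r^2/(2d_*)$. Since $d_*$, $\ell$, and $1/r$ are bounded by fixed powers of $s$, so is $R$. ∎

Theorem 5 covers *every topology that can be partitioned into connected cells of at most $s$ nodes, arranged in a rectangular grid with both sides at least 2, with an edge between neighboring cells.* Such a topology is a $6s$-ladder. To see this, merge two rows if the number of rows is odd, and follow the covering in Theorem 3, grouping $y',p,q$ at each corner. If there are only two or three columns, split each row into two parts and use the rows as rungs. Higher-dimensional grids of cells contain spanning two-dimensional ones. Examples include the triangular, honeycomb, kagome, and diamond lattices, as well as the boxes of odd side omitted from Eq. (6).

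The second lane cannot be dispensed with. If all paths along a chain must pass through the same nodes, the size limit returns.

**Theorem 6.** *Let $X$ and $X'$ be disjoint sets of nodes, and suppose that each of $k$ other nodes lies on every path from $X$ to $X'$. Then every balanced network on $G$ has $R_0\ge|X||X'|k^2/n^3$.*

*Proof.* Let $t_{ij}$ be the mean time for the random walk to reach $j$ from $i$. The walk is irreducible, with uniform stationary distribution. We use two standard facts [12]: the mean return time to a node $v$ is $n/d_v$, and
$$\frac1{n^2}\sum_{i,j}t_{ij}=\sum_{i\ge2}\frac1{\lambda_i}.$$
The right-hand side is at most $n/\operatorname{Re}\lambda_2$.

A round trip between $i\in X$ and $j\in X'$ passes the $k$ separating nodes in order and then in reverse order. Its mean duration is the sum of the mean round-trip times between consecutive nodes of this sequence. Each of these is at least the mean return time to either endpoint. Summing over the separating nodes $v$,
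$$t_{ij}+t_{ji}\ge\sum_v\frac n{d_v}\ge\frac{nk^2}{\operatorname{tr}L}\ge\frac{k^2}{\operatorname{Re}\lambda_n}.$$
Summing over $i\in X$ and $j\in X'$ gives the claim. ∎

For a chain of bounded cells joined through single nodes, every balanced eigenratio therefore grows at least linearly with $n$. For two such chains linked side by side at each cell, Theorem 5 keeps it bounded.

Physically, the constructions can be understood through the time that a random walker spends in a module, whose moment generating function is $f$. In a long directed loop this time is sharply concentrated, and the resulting echoes are weakly damped modes. In Theorem 4 the time is exactly exponential, as it would be for a single well-mixed reservoir. Each added node delays the walker, and each weak cross link supplies just enough early exits to compensate. The module thus keeps only one slow mode as it grows, and closing it turns that mode into the synchronous state.

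Two opposed lanes were used by Diaconis, Holmes, and Neal [13] to speed up a random walk on a path. Their switching probability is uniform, and the eigenvalue gap is of order $1/n$. Here the switching probability varies inversely with the number of nodes between the cross link and one end, and the gap is of order one. Balanced optimal networks were known on special topologies, notably complete graphs [4] and de Bruijn graphs [9], and Ref. [7] gives a four-node optimal network of bandwidth two without leaders. Mehta and Schulman [14] showed that a doubly stochastic matrix can have a bottleneck even though all its nontrivial eigenvalues vanish, with no constraint on the topology. Our results place this behavior on prescribed local topologies. These include planar ones of bounded degree, for which the undirected Laplacian has a gap of order at most $1/n$ [15].

As in Ref. [4], we have optimized eigenvalues only. Strongly non-normal networks can have large transients [16] and can be sensitive to errors in their weights [17]. Our networks rely on exact cancellations, and we claim no protection from either effect. We also do not know the optimal constant for boxes of odd side, or a necessary and sufficient condition for a bounded balanced eigenratio. Within the spectral criterion, however, Eq. (6) and Theorem 2 locate the role of hierarchy on large even-sided lattices. Directed links alone remove the dependence on size, and concentrated influence is needed only for the last factor of two.

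**References**

[1] J. F. Heagy, L. M. Pecora, and T. L. Carroll, Phys. Rev. Lett. **74**, 4185 (1995).

[2] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[3] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[4] T. Nishikawa and A. E. Motter, Phys. Rev. E **73**, 065106(R) (2006).

[5] T. Nishikawa and A. E. Motter, Physica D **224**, 77 (2006).

[6] T. Nishikawa and A. E. Motter, Proc. Natl. Acad. Sci. USA **107**, 10342 (2010).

[7] L. Dieci, C. Elia, and A. Pugliese, *On the optimal Laplacian Jordan structure for synchronizability*, arXiv:2608.07286.

[8] N. Masuda, Y. Kawamura, and H. Kori, New J. Phys. **12**, 093007 (2010).

[9] J.-C. Delvenne, R. Carli, and S. Zampieri, Syst. Control Lett. **58**, 759 (2009).

[10] M. D. Donsker and S. R. S. Varadhan, Proc. Natl. Acad. Sci. USA **72**, 780 (1975).

[11] M. Sekanina, Publ. Fac. Sci. Univ. Brno **412**, 137 (1960).

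[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph (2002), Chap. 2. That chapter does not assume reversibility. The sum $\sum_{i\ge2}1/\lambda_i$ is the trace of the fundamental matrix.

[13] P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

[14] J. C. Mehta and L. J. Schulman, *Edge expansion and spectral gap of nonnegative matrices*, Proc. ACM–SIAM Symposium on Discrete Algorithms (2020).

[15] D. A. Spielman and S.-H. Teng, Linear Algebra Appl. **421**, 284 (2007).

[16] R. Muolo, T. Carletti, J. P. Gleeson, and M. Asllani, Entropy **23**, 36 (2021); J. Fish and E. M. Bollt, arXiv:2202.00156.

[17] T. Nishikawa, J. Sun, and A. E. Motter, Phys. Rev. X **7**, 041044 (2017).
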